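\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[round,authoryear]{natbib}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Rzo}{R_{0\text{-}1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Fast Rates for Kernel Classification\\ with Benchmark Slacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

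\begin{document}
\maketitle

\begin{abstract}
Elite-driven support vector machines guide a kernel classifier with the slacks of a benchmark model. We determine, up to logarithmic factors, how much such guidance improves the worst-case rate of learning, for bounded kernels and benchmarks that are independent of the training sample. Suppose that a function $f$ of norm at most $B$, where $1\le B\le\sqrt n/\log n$, has mean squared margin mismatch at most $\varepsilon\le1$ with the supplied slacks. Given $B$ and $\varepsilon$, we construct a classifier whose expected misclassification probability exceeds the sigmoid-smoothed error of $f$, at slope $\log n$, by at most $B\sqrt{\varepsilon/n}+B^2/n$ times a power of $\log n$. No noise, eigenvalue or dimension condition is needed. This rate is minimax optimal over bounded kernels, whereas labels alone give $B/\sqrt n$. For $\varepsilon\le B^2/n$ it is attained in polynomial time. Under a signed margin condition we also find the minimax rate relative to the unsmoothed error of $f$. The construction adds to a slack-matching fit a kernel expansion that is stopped, separately at each input, when it becomes large. We show that the usual output and the usual criterion of a support vector machine both rule out this rate: even with exact slacks and bounded $B$, kernel halfspaces cannot improve on $n^{-2/3}$, and no predictor has worst-case excess hinge risk of smaller order than $(n\log n)^{-1/2}$.
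\end{abstract}

\section{Introduction}

The slack variables of a soft-margin support vector machine (SVM) record how far each observation falls short of the margin \citep{cortes1995}. \citet{vapnik2009} observed that these numbers are valuable as supervision. If an oracle supplies the slacks of the best hyperplane in $\RR^p$, a noisy problem becomes separable, and the error of that hyperplane is approached at rate $p\log n/n$ instead of $\sqrt{p/n}$. The elite-driven SVM (EDSVM) of \citet{jozani2026} uses the same kind of information in a more realistic setting. The slacks come from an imperfect benchmark, they are used on its margin-relevant, or elite, observations, and the new classifier lives in a reproducing kernel Hilbert space (RKHS).

The analysis of EDSVM seeks an excess risk made of a mismatch term and a term of order $1/n$, and it leaves open whether a benchmark can produce such a rate. Its explicit localized bound contains two terms whose product is of order $1/n$ whenever the comparator has positive hinge risk and positive norm. That bound therefore stays above order $n^{-1/2}$ for every tuning, even with a perfect benchmark. Its fast-rate theorem assumes that the fast rate is already available without the benchmark. The argument of Vapnik and Vashist does not help, because the dimension is infinite.

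There is a good reason to expect a negative answer. In the worst case, $n$ exact values of a function of norm $B$ determine it only up to an error of order $B/\sqrt n$, and this is also the rate of learning from labels alone. We show that the answer is nevertheless positive. The part of the benchmark that cannot be recovered matters, to first order, only through its correlation with the labels. If that correlation is small, imitation loses little. If it is large, a suitable correction gains more accuracy than imitation has lost. The learner does not need to know which case holds.

\medskip
\noindent\textit{Positioning relative to related work.}
Our criterion is that of \citet{sss2010}, who compare the misclassification probability of an arbitrary classifier with that of a kernel halfspace smoothed by a sigmoid of slope $\beta$. They give the dimension-free rate $\beta B/\sqrt n$ from labels. Dimension-free rates of order $1/n$ are known for separable data \citep[see][]{hanneke2026}. The optimistic bounds of \citet{srebro2010} extend this to smooth losses, but retain a term of order $n^{-1/2}$ when the comparator has positive risk. Fitting the truncated margins of a reference SVM, an idea used by \citet{cotter2013}, turns the problem into a separable one. The resulting guarantee compares the new classifier with a margin loss of the reference, which also charges its correct decisions of small margin. \citet{bousquet2021} obtain fast rates without noise conditions by allowing abstention, for classes of finite VC dimension.

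Slack guidance is a form of distillation \citep{lopezpaz2016}. There, the bounds of \citet{hsu2021} pay the $L_1$ distance between two softmax outputs, and the fast rates of \citet{phuong2019} need a geometric condition on the inputs. \citet{gower2025} use per-example optimal losses and obtain the rate $n^{-1/2}$ for Lipschitz losses. \citet{dao2021} and \citet{yamamoto2026} use labels to reduce the effect of teacher bias on a student that stays in its own class. We are not aware of an earlier dimension-free bound that approaches the smoothed error of a kernel classifier faster than $n^{-1/2}$, with leading constant one, for every distribution.

Several of our tools have precedents. The correction is a preconditioned gradient step, as in \citet{amari1998}. Its expected gain is a squared norm for the reason that underlies the sublinear-sample estimators of \citet{kong2018}. Freezing the coordinates of a random walk near the boundary of a cube is a device of \citet{lovett2015}. We also use offset Rademacher processes \citep{liang2015}, and the covering and leave-one-out arguments of \citet{zhang2002,zhang2003}.

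\medskip
\noindent\textit{Contributions.}
All results concern expected risk, a bounded kernel, and independent and identically distributed triples of input, label and benchmark slack. The upper bounds hold for every such kernel. The lower bounds are for the linear kernel on the unit ball of $\ell_2$.
\begin{enumerate}[(i)]
\item We give a polynomial-time classifier that competes with the smoothed error of every $f$ in the RKHS. For $\beta\ge\log n$, its excess is at most of order $\beta^2\{\cE(f)+\|f\|^2\log n/n\}+1/n$, where $\cE(f)$ is the mismatch defined in \eqref{eq:mismatch}. It requires no knowledge of $\cE(f)$ or $\|f\|$ (Theorem~\ref{thm:one}).

\item A multistep version, which solves nonconvex problems, makes the coefficient of $\cE(f)$ adjustable (Theorem~\ref{thm:multi}). As a consequence, the minimax excess over $\|f\|\le B$ and $\cE(f)\le\varepsilon$ is
\[
\min\Bigl\{\beta^2\Bigl(B\sqrt{\varepsilon/n}+B^2/n\Bigr),\ \beta B/\sqrt n\Bigr\}
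\]
up to a factor of order $\log^4n$, for $\beta\ge\log n$ and $1\le B\le\sqrt n/\beta$ (Theorem~\ref{thm:minimax}).

\item Relative to the unsmoothed error of $f$, we find the minimax rate, up to the same factor, under a signed margin condition of exponent $\kappa$. Exact slacks improve the exponent of $B^2/n$ from $\kappa/(2\kappa+2)$ to $\kappa/(\kappa+2)$ (Theorem~\ref{thm:minimax}).

\item Even with exact slacks, no procedure that returns a kernel halfspace attains the rate in (ii), and no procedure at all attains it for the hinge risk (Propositions~\ref{prop:half} and~\ref{prop:hinge}).
\end{enumerate}

Section~\ref{sec:background} fixes the model and Section~\ref{sec:method} defines the two classifiers. Section~\ref{sec:theory} proves their oracle inequalities. Section~\ref{sec:minimax} contains the minimax results and the two obstructions, and Section~\ref{sec:discussion} lists what remains open.

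\section{Background on Benchmark Slacks and Classification Risks}
\label{sec:background}

Let $K$ be a measurable kernel on $\mathcal X$ with $K(x,x)\le1$. Its RKHS $\HH$ is assumed separable and has norm $\|\cdot\|$ and feature map $\Phi(x)=K(x,\cdot)$. An intercept can be included by passing to $(K+1)/2$. We observe $n\ge30$ independent copies of
\[
Z=(X,Y,\xi^*)\in\mathcal X\times\{-1,+1\}\times[0,\infty).
\]
The law $P$ of $Z$ is arbitrary, except that $\xi^*$ is square integrable. The main example is $\xi^*=(1-Yf^*(X))_+$ for a benchmark $f^*$ obtained independently of the sample. The benchmark need not belong to $\HH$, and it is not available at prediction time.

We write $Pg=\int g\,dP$, and $P_mg$ for the average of $g$ over a block of $m$ observations. The symbols $\E$ and $\PP$ include the sample and any internal randomization. Minimizers are chosen measurably, and $c,C$ denote positive universal constants that may change from line to line.

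An observation is \emph{elite} if its benchmark slack is positive, and we set $\chi(z)=\1\{\xi^*>0\}$. The \emph{mismatch} of $f\in\HH$ is
\begin{equation}
\label{eq:mismatch}
\cE(f)=P\Bigl\{\chi\,\bigl(1-yf(x)-\xi^*\bigr)^2+(1-\chi)\bigl(1-yf(x)\bigr)_+^2\Bigr\}.
\end{equation}
This is the mean squared distance from the margin of $f$ to the set of margins compatible with $\xi^*$. It vanishes exactly when $f$ has the benchmark slacks almost surely, and in the main example it is at most $P(f-f^*)^2$. It can exceed the population version of the mismatch term of \citet{jozani2026}, because it does not truncate the margin on the elite set and it counts margin violations outside that set.

A randomized classifier is a function $q:\mathcal X\to[0,1]$ that gives the probability of predicting $+1$. Its misclassification probability
\[
R(q)=\tfrac12-P\bigl\{y\,(q(x)-\tfrac12)\bigr\}
\]
is affine in $q$. Thresholding $q$ at a single uniformly distributed level gives an ordinary classifier with the same expected error.

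Let $\sigma(t)=1/(1+e^{-t})$ and $\ell(t)=\sigma(-t)$. For a score $f$ and a slope $\beta\ge1$, the unsmoothed and smoothed errors are
\[
\Rzo(f)=P(Yf(X)<0)+\tfrac12P(f(X)=0),
\qquad
L_\beta(f)=P\ell(\beta yf(x))=R(\sigma(\beta f)).
\]
If $U$ is a standard logistic variable, then $L_\beta(f)=\E\Rzo(f+U/\beta)$. Smoothing thus amounts to a random shift of the intercept of size $1/\beta$.

It is convenient to work with rescaled scores $F=\beta f$. We put $L(F)=P\ell(yF(x))$ and
\[
D(t,z)=
\begin{cases}
|\beta(1-\xi^*)-yt|,&\chi(z)=1,\\
(\beta-yt)_+,&\chi(z)=0,
\end{cases}
\qquad D_F(z)=D(F(x),z).
\]
Then $L(F)=L_\beta(f)$ and $PD_F^2=\beta^2\cE(f)$. The function $D$ is convex and $1$-Lipschitz in $t$, and $D^2$ is convex and continuously differentiable in $t$. We have $-\ell'(t)=\ell(t)\ell(-t)\le\min\{\ell(t),1/4\}$ and $|\ell''|\le1$. For all scores $F$ and $G$,
\begin{equation}
\label{eq:facts}
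|F-G|\le D_F+D_G\ \text{ if }\chi=1,
\qquad
\ell(yF)\le e^{-\beta}+D_F/4\ \text{ if }\chi=0.
\end{equation}

\section{From Slack Imitation to Corrected Classifiers}
\label{sec:method}

To see the limits of imitation, let $X$ be uniform on $2n$ points with orthonormal features, and let the benchmark take independent random values $\pm B/\sqrt{2n}$ on them. At least half of the points are absent from the sample. If $\beta B\le\sqrt n$, every estimate of $\sigma(\beta f^*)$ therefore has expected $L_1$ error at least $c\beta B/\sqrt n$. Suppose also that the labels agree with the signs of $f^*$. An imitator then loses accuracy of this order on the unseen points. It could recover the loss by being more confident than the benchmark on the points it has seen. The next construction does this for a general distribution.

\subsection{The stopped correction}

Fix a rescaled score $G\in\HH$, which we call the centre, and put
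\[
a_G(x)=\sigma(G(x))\,\sigma(-G(x)),\qquad r(z)=y\,a_G(x).
\]
Since $a_G\le\min\{\sigma(G),1-\sigma(G)\}$, every $u:\mathcal X\to[-1,1]$ defines a randomized classifier
\begin{equation}
\label{eq:q}
q_{G,u}=\sigma(G)+a_Gu,
\qquad\text{with}\qquad
R(q_{G,u})=L(G)-P(ru).
\end{equation}
The risk is linear in $u$. Hence zero-mean noise in $u$ costs nothing, provided that $u$ stays in $[-1,1]$.

Choose a block size $m\le n$ and a strength $\rho\ge1$. From one block of observations compute
\[
\lambda=\frac{152\rho^2\log n}{m},\qquad
A=\lambda I+P_m(\chi\,\Phi\otimes\Phi),\qquad
K_A(x,x')=\ip{\Phi(x)}{A^{-1}\Phi(x')}.
\]
From a fresh block $Z_1,\dots,Z_m$, starting with $u_0=0$, define
\begin{equation}
\label{eq:walk}
\begin{aligned}
w_t(x)&=\1\{|u_t(x)|\le1/2\},\\
u_{t+1}(x)&=u_t(x)+\frac{\rho}{m}\,w_t(x)\,w_t(X_{t+1})\,r(Z_{t+1})\,K_A(X_{t+1},x).
\end{aligned}
\end{equation}
We call $u_m$ the \emph{stopped correction} at $G$. An input with $w_t(x)=0$ is \emph{frozen}. Its value no longer changes, and observations at that input no longer contribute. Each increment has size at most $\rho/(m\lambda)\le1/2$, so $|u_m|\le1$ everywhere.

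\subsection{The one-step and multistep classifiers}

The \emph{one-step classifier} uses three blocks of size $m=\lfloor n/3\rfloor$ and $\rho=1$. The first block gives $A$. The second gives the slack-matching fit
\begin{equation}
\label{eq:fit}
\hat G=\argmin_{F\in\HH}\ \bigl\{P_mD_F^2+\lambda\|F\|^2\bigr\}.
\end{equation}
The third gives the stopped correction at $\hat G$, and the output is $\hat q=q_{\hat G,u_m}$. Problem \eqref{eq:fit} is a convex quadratic program, close to the pure imitation limit of EDSVM. The kernel $K_A$ is obtained from the Gram matrix of the elite observations by the Woodbury identity. Training and prediction therefore take polynomial time.

The \emph{multistep classifier} has a radius $B>0$ and a guidance weight $\theta\in(0,1]$. Let $J=\lceil\log_2n\rceil$, and use $2J+1$ blocks of size $m=\lfloor n/(2J+1)\rfloor\ge2$, with $\rho=12/\theta$. Compute $A$ from the first block and set $G_0=0$. For $j=0,\dots,J-1$, do the following.
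\begin{enumerate}[(a)]
\item On a fresh block, run \eqref{eq:walk} with centre $G_j$ and set $q_j=q_{G_j,u_m}$. Draw $\tau$ uniformly from $\{0,\dots,m-1\}$.
\item On another fresh block, with $r$ and $w_\tau$ taken from step (a), compute
\begin{equation}
\label{eq:refit}
G_{j+1}\in\argmin_{\|F\|\le\beta B}\ P_m\bigl\{\ell(yF)+w_\tau rF+\theta D_F^2\bigr\}.
\end{equation}
\end{enumerate}
Finally, set $q_J=\sigma(G_J)$ and return
\[
\hat q=\frac{1}{2^{J+1}-1}\sum_{j=0}^J2^jq_j .
\]
As in EDSVM, the objective \eqref{eq:refit} combines a classification loss with a slack deviation penalty. The additional linear term cancels the derivative of the loss at $G_j$ on the unfrozen inputs. This lowers the sampling error but introduces a bias, which the gain of the correction will offset.

\section{Generalization Analysis of the Corrected Classifiers}
\label{sec:theory}

Let $\Sigma=P(\chi\,\Phi\otimes\Phi)$, and write $\|v\|_T^2=\ip{v}{Tv}$ for a positive operator $T$.

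\subsection{The gain of the correction and the size of the frozen set}

We first record a standard estimate for $A$.

\begin{lemma}[Elite covariance]
\label{lem:cov}
With probability at least $1-C/n$,
\begin{equation}
\label{eq:good}
\tfrac12(\Sigma+\lambda I)\preceq A\preceq\tfrac32(\Sigma+\lambda I).
\end{equation}
\end{lemma}

\begin{proof}
We use the matrix Bernstein inequality of \citet{hsu2012}. If $T_1,\dots,T_m$ are independent, identically distributed, centred symmetric matrices with $\|T_1\|\le b$, $\|\E T_1^2\|\le b$ and $\tr\E T_1^2\le bk$, then for $t>0$,
\[
\PP\Bigl(\Bigl\|\frac1m\sum_iT_i\Bigr\|>\sqrt{\frac{2bt}{m}}+\frac{bt}{3m}\Bigr)\le\frac{2kt}{e^t-t-1}.
\]
The bound extends to $\HH$ by compression to an increasing sequence of finite-dimensional subspaces. Let $\psi_i=\chi(Z_i)(\Sigma+\lambda I)^{-1/2}\Phi(X_i)$ and $T_i=\psi_i\otimes\psi_i-\E(\psi_i\otimes\psi_i)$. Since $\|\psi_i\|^2\le1/\lambda$ and $\E(\psi_i\otimes\psi_i)\preceq I$, the hypotheses hold with $b=k=1/\lambda\le n$. For $t=3\log n$, the deviation is at most $\sqrt{6/152}+1/152<1/2$ and the failure probability is at most $C/n$.
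\end{proof}

Under \eqref{eq:good}, the first inequality in \eqref{eq:facts} gives, for all $F,G\in\HH$,
\begin{equation}
\label{eq:Anorm}
\|F-G\|_A^2\le3\bigl(PD_F^2+PD_G^2+\lambda\|F\|^2+\lambda\|G\|^2\bigr).
\end{equation}

The next lemma is the main tool. It shows that the expected gain of the correction controls both the risk gradient on the unfrozen inputs and the probability of the frozen elite observations.

\begin{lemma}[Gain of the stopped correction]
\label{lem:gain}
Fix a centre $G$ and an operator $A\succeq\lambda I$ satisfying \eqref{eq:good}. Let $\tau$ be uniform on $\{0,\dots,m-1\}$ and independent of the block in \eqref{eq:walk}. Put $\mu_t=P(w_tr\Phi)\in\HH$ and $\Gamma=\E P(ru_m)$. Then
\begin{align}
\Gamma&=\rho\,\E\|\mu_\tau\|_{A^{-1}}^2\ge0,\label{eq:gain}\\
\E P\{\chi(1-w_\tau)\}&\le72\rho\Gamma+PD_G^2+2e^{-2\beta}+2/n.\label{eq:frozen}
\end{align}
\end{lemma}

\begin{proof}
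\textbf{The gain.} By \eqref{eq:walk},
\[
P(ru_{t+1})-P(ru_t)=\frac\rho m\,\ip{w_t(X_{t+1})r(Z_{t+1})\Phi(X_{t+1})}{A^{-1}\mu_t}.
\]
Given $Z_1,\dots,Z_t$, the right side has expectation $(\rho/m)\|\mu_t\|_{A^{-1}}^2$. Summing over $t$ proves \eqref{eq:gain}.

\smallskip
\noindent\textbf{Decomposing the walk.} For fixed $x$, write $u_m(x)=S_0(x)+S_1(x)+S_2(x)$, where
\[
S_0(x)=\frac\rho m\sum_{t=0}^{m-1}w_t(x)\ip{\mu_t}{A^{-1}\Phi(x)}
\]
is the sum of the conditional means of the increments. The martingale $S_1(x)$ is obtained by multiplying each increment by $\chi(Z_{t+1})$, subtracting the conditional mean of the product, and summing. The martingale $S_2(x)$ is defined in the same way with $1-\chi(Z_{t+1})$. Since $\Sigma\preceq2A$,
\begin{equation}
\label{eq:second}
P\bigl\{\chi\ip{v}{A^{-1}\Phi}^2\bigr\}\le2\|v\|_{A^{-1}}^2\le2\|v\|^2/\lambda,\qquad v\in\HH.
\end{equation}

\smallskip
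\noindent\textbf{Bounding $S_0$ and $S_2$.} Cauchy--Schwarz, \eqref{eq:second} and \eqref{eq:gain} give
\[
\E P(\chi S_0^2)\le\frac{2\rho^2}{m}\sum_{t=0}^{m-1}\E\|\mu_t\|_{A^{-1}}^2=2\rho\Gamma.
\]
Set $v_0=2\rho^2/(m\lambda)=1/(76\log n)$ and $\nu=P\{(1-\chi)r^2\}$. Orthogonality of martingale increments, followed by \eqref{eq:second} with $v=\Phi(X_{t+1})$, gives $\E P(\chi S_2^2)\le v_0\nu$. Since $|r|\le\ell(yG)$, \eqref{eq:facts} yields $\nu\le2e^{-2\beta}+PD_G^2$.

\smallskip
\noindent\textbf{Bounding $S_1$.} For each $x$, the increments of $S_1(x)$ are bounded by $2\rho/(m\lambda)\le v_0$. By \eqref{eq:second} with $v=\Phi(x)$, their conditional variances sum to at most $v_0$. Under these two conditions, the inequality of \citet{freedman1975} gives
\[
\PP(|S_1(x)|>s)\le2\exp\Bigl\{-\frac{s^2}{2v_0(1+s/3)}\Bigr\},\qquad s>0.
\]
At $s=1/6$ the right side equals $2/n$.

If $x$ is frozen at time $\tau$, then $|u_m(x)|>1/2$, so $|S_i(x)|>1/6$ for some $i$. Markov's inequality now gives
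\[
\E P\{\chi(1-w_\tau)\}\le36(2\rho\Gamma+v_0\nu)+2/n.
\]
This implies \eqref{eq:frozen}, because $36v_0\le1$.
\end{proof}

\subsection{A fast oracle inequality for the one-step classifier}

We need a bound for the slack-matching fit. Its proof follows \citet{zhang2003}.

\begin{lemma}[Slack matching]
\label{lem:fit}
For every $F\in\HH$, the fit \eqref{eq:fit} satisfies
\[
\E\bigl(PD_{\hat G}^2+\lambda\|\hat G\|^2\bigr)\le5\bigl(PD_F^2+\lambda\|F\|^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $Q=PD_F^2+\lambda\|F\|^2$. Optimality of $\hat G$ gives $\lambda\E\|\hat G\|^2\le Q$. Add an independent observation $Z_{m+1}$ to the block, and let $G^+$ minimize $\sum_{i\le m+1}D_G^2(Z_i)+m\lambda\|G\|^2$ over $G\in\HH$. Without the new observation, this objective is $2m\lambda$-strongly convex and is minimized at $\hat G$, and its gradient at $G^+$ has norm at most $2D_{G^+}(Z_{m+1})$. Since $m\lambda\ge1$, we obtain $\|\hat G-G^+\|\le D_{G^+}(Z_{m+1})$, and hence $D_{\hat G}(Z_{m+1})\le2D_{G^+}(Z_{m+1})$. By exchangeability and optimality of $G^+$,
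\[
\E PD_{\hat G}^2\le\frac{4}{m+1}\,\E\sum_{i\le m+1}D_{G^+}^2(Z_i)\le4Q.\qedhere
\]
\end{proof}

\begin{theorem}[Oracle inequality in polynomial time]
\label{thm:one}
In the setting of Section~\ref{sec:background}, for every $\beta\ge1$, the one-step classifier satisfies
\[
\E R(\hat q)\le\inf_{f\in\HH}\Bigl\{L_\beta(f)+C\beta^2\Bigl(\cE(f)+\frac{\|f\|^2\log n}{n}\Bigr)\Bigr\}+C\Bigl(e^{-\beta}+\frac1n\Bigr).
\]
\end{theorem}

\noindent\textbf{Statistical interpretation.} Take $\beta\ge\log n$ and a benchmark of norm $B\ge1$. The classifier is then as accurate as $\sigma(\beta f^*)$ up to order $\beta^2B^2\log n/n$. By the example in Section~\ref{sec:method}, the predictions of $\sigma(\beta f^*)$ can in general be reproduced only up to order $\beta B/\sqrt n$. The term $e^{-\beta}$ accounts for the margins above one, which slacks do not reveal.

\begin{proof}
The failure of \eqref{eq:good} contributes at most $C/n$ to the expected risk, so we condition on an operator $A$ that satisfies it. The other blocks are independent of $A$. Fix $f$, and write $F=\beta f$, $G=\hat G$ and $v=F-G$.

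\smallskip
\noindent\textbf{A pointwise bound.} We claim that, for $w\in\{0,1\}$,
\begin{equation}
\label{eq:pointwise}
\ell(yG)-\ell(yF)-wrv\le\frac{\chi(1-w)}{144}+C\bigl(D_F^2+D_G^2+e^{-\beta}\bigr).
\end{equation}
Suppose $\chi=1$. Since $r=-y\ell'(yG)$, Taylor's formula bounds the left side by $(1-w)|v|+v^2/2\le(1-w)/144+37v^2$, and \eqref{eq:facts} applies. Suppose $\chi=0$. Since $a_G\le\ell(yG)$, the left side is at most
\[
\ell(yG)\bigl\{1+(yG-yF)_+\bigr\}\le\ell(yG)\bigl\{1+(yG-\beta)_++D_F\bigr\}.
\]
Here $\ell(yG)(yG-\beta)_+\le e^{-\beta}$ and $\ell(yG)D_F\le\ell(yG)+D_F^2$. Considering the cases $D_G\le1$ and $D_G>1$ shows that $\ell(yG)\le e^{1-\beta}+D_G^2$. This proves \eqref{eq:pointwise}.

\smallskip
\noindent\textbf{Using the gain.} Integrate \eqref{eq:pointwise} with $w=w_\tau(x)$, and use
\[
P(w_\tau rv)=\ip{\mu_\tau}{v}\le\tfrac12\|\mu_\tau\|_{A^{-1}}^2+\tfrac12\|v\|_A^2.
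\]
Take the expectation given $G$. Lemma~\ref{lem:gain} with $\rho=1$, together with \eqref{eq:Anorm}, gives
\[
L(G)-L(F)\le\frac\Gamma2+\frac\Gamma2+C\Bigl(PD_F^2+PD_G^2+\lambda\|F\|^2+\lambda\|G\|^2+e^{-\beta}+\frac1n\Bigr).
\]
By \eqref{eq:q}, the conditional expectation of $R(\hat q)$ is $L(G)-\Gamma$. Averaging over $G$ and applying Lemma~\ref{lem:fit} completes the proof, since $\lambda\le C\log n/n$.
\end{proof}

\begin{remark}[Covering numbers do not explain the rate]
Consider the functions $f_S(x)=d^{-1/2}\prod_{j\in S}x_j$ on $\{-1,+1\}^d$, where $d=2n$. Their sup-norm entropy at scale $\delta$ is at most $\delta^{-2}$, which is within the usual bound for an RKHS unit ball. Let $X$ and $S$ be uniform and $Y=\sign f_S(X)$, with exact slacks. A new input lies in the span of the sample over the two-element field with probability at most $2^{-n}$. Otherwise its label is a fair sign given the data. Every procedure therefore has error at least $1/2-2^{-n}$, while $L_\beta(f_S)\le1/2-c/\sqrt n$. Theorem~\ref{thm:one} thus depends on the Hilbert structure of the class.
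\end{remark}

\subsection{An offset bound for the refitting step}

The analysis of \eqref{eq:refit} rests on a variant of the smooth-loss bound of \citet{srebro2010}, written in the offset form of \citet{liang2015}. For a function $h(t,z)$ we put $h_F(z)=h(F(x),z)$.

\begin{lemma}[Offset bound]
\label{lem:offset}
Let $h(t,z)$ be differentiable in $t$ with $|\partial_th|\le H$, where $H(t,z)$ is finite and convex in $t$. Suppose that $\sup_{\|F\|\le\Lambda}(|h_F|+H_F^2)$ is integrable. Then, for $m\ge2$ and $\alpha>0$,
\[
\E\sup_{\|F\|\le\Lambda}\bigl\{(P-P_m)h_F-\alpha(P+P_m)H_F^2\bigr\}\le\frac{C\Lambda^2\log^3m}{\alpha m}.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality we may replace $P$ by the average over an independent block. The offset is unchanged when observations are exchanged between the two blocks. The left side is therefore at most
\[
2\,\E\sup_{\|F\|\le\Lambda}\bigl\{P_m(sh_F)-\alpha P_mH_F^2\bigr\},
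\]
where $P_m(sg)=m^{-1}\sum_is_ig(Z_i)$ for independent random signs $s_i$. Fix the block and identify $F$ with the vector $(F(X_i))_{i\le m}$.

\smallskip
\noindent\textbf{Covers.} The ball has a sup-norm $\delta$-cover of log-cardinality at most $(\Lambda/\delta)^2\log(2m+1)$. To see this, follow \citet{zhang2002} and start from $F'=0$. While $|F(X_i)-F'(X_i)|>\delta$ for some $i$, add $\pm\delta\Phi(X_i)$ to $F'$, with the sign of the discrepancy. Each step lowers $\|F-F'\|^2$ by at least $\delta^2$, so there are at most $(\Lambda/\delta)^2$ steps.

Let $N=\lceil\log_2\sqrt m\rceil$ and $\delta_j=2^{-j}\Lambda$ for $0\le j\le N$. At level $j$, use the cover to partition the ball into cells of diameter at most $2\delta_j$, with a single cell at level $0$. In the closure of each cell choose a vector that minimizes $P_mH^2$. Let $F_j$ be the vector chosen for the cell containing $F$. Then
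\[
\|F-F_j\|_\infty\le2\delta_j,\qquad P_mH_{F_j}^2\le P_mH_F^2.
\]

\smallskip
\noindent\textbf{Chaining.} Convexity of $H$ gives $|h(t,z)-h(t',z)|\le|t-t'|\max\{H(t,z),H(t',z)\}$. Hence
\[
P_m(h_{F_j}-h_{F_{j-1}})^2\le72\,\delta_j^2\,P_mH_F^2 .
\]
For a set of $M$ vectors $g$ and any $b>0$,
\[
\E\max_g\bigl\{P_m(sg)-bP_mg^2\bigr\}\le\frac{\log M}{2bm},
\]
because $\E\exp\{2b\sum_is_ig_i-2b^2\sum_ig_i^2\}\le1$ for each $g$. Apply this to the differences at level $j\ge1$, with $b=\alpha/(144N\delta_j^2)$ and $\log M\le2(\Lambda/\delta_j)^2\log(2m+1)$. Each level uses at most a fraction $1/(2N)$ of the offset and contributes at most $144N\Lambda^2\log(2m+1)/(\alpha m)$.

The term $P_m(sh_{F_0})$ does not depend on $F$ and has mean zero. The remainder satisfies
\[
P_m|h_F-h_{F_N}|\le2\delta_N\bigl(2P_mH_F^2\bigr)^{1/2}\le\frac\alpha2P_mH_F^2+\frac{4\Lambda^2}{\alpha m}.
\]
Summing these contributions proves the lemma.
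\end{proof}

\subsection{An oracle inequality with an adjustable mismatch term}

We can now reduce the weight of the mismatch to any prescribed level.

\begin{theorem}[Oracle inequality for the multistep classifier]
\label{thm:multi}
In the setting of Section~\ref{sec:background}, for every $\beta\ge1$, $B>0$ and $\theta\in(0,1]$, the multistep classifier satisfies
\[
\E R(\hat q)\le\inf_{\|f\|\le B}\bigl\{L_\beta(f)+C\theta\beta^2\cE(f)\bigr\}+\frac{C\beta^2B^2\log^4n}{\theta n}+C\Bigl(e^{-\beta}+\frac1n\Bigr).
\]
\end{theorem}

\noindent\textbf{Statistical interpretation.} Suppose that $\cE(f)\le\varepsilon$. Apart from $\beta^2$ and logarithms, balancing the two terms that involve $\theta$ gives $B\sqrt{\varepsilon/n}+B^2/n$. The first summand is the product of the benchmark's root mean squared error $\sqrt\varepsilon$ and the rate $B/\sqrt n$ of learning from labels.

\begin{proof}
As before, we condition on an operator $A$ satisfying \eqref{eq:good}, at a cost of $C/n$. Fix $f$ with $\|f\|\le B$, and put $F=\beta f$, $\Lambda=\beta B$ and
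\[
\Delta=\theta PD_F^2+\frac{\Lambda^2\log^3n}{\theta m}+e^{-2\beta}+\frac1n.
\]
We first study one stage, conditionally on its centre $G=G_j$. Write $G'=G_{j+1}$, and let $\Gamma$ be the gain in Lemma~\ref{lem:gain}.

\smallskip
\noindent\textbf{The sampling error.} Let $h(t,z)=\ell(yt)+w_\tau(x)r(z)t$, so that
\[
\partial_th=y\{\ell'(yt)-w_\tau\ell'(yG)\}.
\]
The absolute value of this derivative is at most $|t-G|$ on unfrozen observations, at most $1$ on frozen ones, and at most $\ell(yt)+\ell(yG)$ everywhere. Use the first two bounds when $\chi=1$ and the third when $\chi=0$. By \eqref{eq:facts},
\[
|\partial_th|\le D(t,z)+W(z),\qquad W=D_G+\chi(1-w_\tau)+2e^{-\beta}.
\]
Let $\alpha=2^{-16}\theta$. Given $w_\tau$, apply Lemma~\ref{lem:offset} to the function $h+(\theta-18\alpha)D^2$ with $H=3D+W$. Since $H^2\le18D^2+2W^2$,
\[
Ph_{G'}+(\theta-36\alpha)PD_{G'}^2\le P_m\bigl(h_{G'}+\theta D_{G'}^2\bigr)+2\alpha(P+P_m)W^2+\Xi,
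\]
where $\Xi$ is the supremum in that lemma and $\E\Xi\le C\Delta$. By \eqref{eq:refit}, we may replace $G'$ by $F$ on the right. Also, $Ph_F=L(F)+\ip{\mu_\tau}{F}$, and likewise for $G'$. Taking expectations gives
\begin{equation}
\label{eq:stage}
\E\bigl\{L(G')-L(F)+(\theta-36\alpha)PD_{G'}^2\bigr\}\le\E\ip{\mu_\tau}{F-G'}+4\alpha\,\E PW^2+C\Delta.
\end{equation}

\smallskip
\noindent\textbf{The bias of the linear term.} Recall that $\rho=12/\theta$, so that $\theta\lambda\Lambda^2\le C\Delta$. By \eqref{eq:gain} and \eqref{eq:Anorm},
\[
\E\ip{\mu_\tau}{F-G'}\le\frac\rho4\E\|\mu_\tau\|_{A^{-1}}^2+\frac1\rho\E\|F-G'\|_A^2\le\frac\Gamma4+\frac\theta4\E PD_{G'}^2+C\Delta.
\]

\smallskip
\noindent\textbf{The cost of the frozen set.} By \eqref{eq:frozen},
\[
\E PW^2\le216\rho\Gamma+6PD_G^2+18e^{-2\beta}+6/n.
\]
Our choice of $\alpha$ gives $864\alpha\rho\le1/4$ and $36\alpha\le\theta/4$. Substituting the last two displays into \eqref{eq:stage} yields
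\begin{equation}
\label{eq:recursion}
\E\Bigl\{L(G')-L(F)+\frac\theta2PD_{G'}^2\Bigr\}\le\frac12\Bigl(\Gamma+\frac\theta2PD_G^2\Bigr)+C\Delta.
\end{equation}

\smallskip
\noindent\textbf{Combining the stages.} Now average over the centres, and put
\[
V_j=\E\Bigl\{L(G_j)-L(F)+\frac\theta2PD_{G_j}^2\Bigr\}.
\]
By \eqref{eq:q}, the average of $\Gamma$ at stage $j$ equals $\E L(G_j)-\E R(q_j)$. Thus \eqref{eq:recursion} becomes
\[
\E R(q_j)-L(F)\le V_j-2V_{j+1}+C\Delta,\qquad 0\le j<J.
\]
We also have $\E R(q_J)-L(F)\le V_J$. With weights $2^j$ these bounds telescope. Since $R$ is affine,
\[
\E R(\hat q)-L(F)\le\frac{V_0}{2^{J+1}-1}+C\Delta.
\]
Finally, $D_{G_0}\le D_F+\Lambda$ gives $V_0\le1/2+\theta PD_F^2+\Lambda^2$. The result follows from $2^{J+1}-1\ge n$ and $m\ge cn/\log n$.
\end{proof}

\begin{remark}[Computation]
Problem \eqref{eq:refit} is not convex, and a polynomial-time substitute valid for all $\theta$ should not be expected. With the uninformative slacks $\xi^*\equiv1$, Theorem~\ref{thm:multi} includes agnostic learning of sigmoid kernel halfspaces. \citet{sss2010} show that this task is computationally hard under a lattice assumption.
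\end{remark}

\section{Minimax rates and the limits of SVM-type methods}
\label{sec:minimax}

Throughout this section, $K$ is the linear kernel on the unit ball of $\ell_2$. Every kernel allowed in Section~\ref{sec:background} embeds in this one, so it is the worst case. Let $\mathcal P(B,\varepsilon)$ be the set of pairs $(P,f)$ with $\|f\|\le B$ and $\cE(f)\le\varepsilon$. Define
\[
\delta_n=B\sqrt{\frac\varepsilon n}+\frac{B^2}{n},
\qquad
r_n(\beta)=\min\Bigl\{\beta^2\delta_n,\ \frac{\beta B}{\sqrt n}\Bigr\}.
\]

\subsection{Benchmark quality and the optimal classification rate}

To pass from the smoothed to the unsmoothed error, consider the signed mass of small margins,
\[
M_f(t)=P\bigl(0<Yf(X)\le t\bigr)-P\bigl(-t\le Yf(X)<0\bigr).
\]
Since $\ell(|t|)=\PP(|U|\ge|t|)/2$ for a standard logistic variable $U$,
\begin{equation}
\label{eq:smoothing}
L_\beta(f)-\Rzo(f)=\tfrac12\,\E M_f(|U|/\beta).
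\end{equation}

\begin{assumption}[Signed margin condition]
\label{ass:signed}
For given constants $\kappa>0$ and $C_0\ge1$, we have $M_f(t)\le C_0t^\kappa$ for all $t>0$.
\end{assumption}

This is weaker than the usual requirement $P(|f(X)|\le t)\le C_0t^\kappa$. For example, suppose that $Yf(X)$ has a density that is Lipschitz and positive near zero. The signed condition then holds with $\kappa=2$ for some $C_0$, whereas the usual one holds only with $\kappa\le1$.

\begin{theorem}[Minimax value of benchmark slacks]
\label{thm:minimax}
Let $1\le B\le\sqrt n$ and $\varepsilon\ge0$. The infima below are over all randomized procedures, which may depend on the parameters of the class.
\begin{enumerate}[(a)]
\item If $\log n\le\beta\le\sqrt n/B$, then
\[
c\,r_n(\beta)\le\inf_{\hat q}\sup_{(P,f)\in\mathcal P(B,\varepsilon)}\bigl\{\E R(\hat q)-L_\beta(f)\bigr\}\le C\,r_n(\beta)\log^4n.
\]
\item Let $\mathcal P_\kappa(B,\varepsilon)$ consist of the pairs in $\mathcal P(B,\varepsilon)$ that satisfy Assumption~\ref{ass:signed}, and put
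\[
a_n=\min\Bigl\{\delta_n^{\kappa/(\kappa+2)},\ (B^2/n)^{\kappa/(2\kappa+2)}\Bigr\}.
\]
Then, for a constant $C'$ depending only on $\kappa$ and $C_0$,
\[
c\,a_n\le\inf_{\hat q}\sup_{(P,f)\in\mathcal P_\kappa(B,\varepsilon)}\bigl\{\E R(\hat q)-\Rzo(f)\bigr\}\le C'a_n\log^4n.
\]
\end{enumerate}
If $\varepsilon\le B^2/n$, the one-step classifier attains both upper bounds, with $\log n$ in place of $\log^4n$.
\end{theorem}

\noindent\textbf{Statistical interpretation.} In each minimum, the second entry is the minimax rate from labels alone. The proof attains it without using the slacks, and for $\varepsilon\ge1$ its lower bound uses constant slacks. Up to logarithms, a benchmark improves the rate in (b) precisely when $\varepsilon$ is of smaller order than $(B^2/n)^{1/(\kappa+1)}$, and it is as useful as an exact one once $\varepsilon\le B^2/n$. For $\kappa=2$, the rate improves from $(B^2/n)^{1/3}$ to $(B^2/n)^{1/2}$.

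\begin{proof}
We first establish bounds for any $\beta$ with $1\le\beta\le\sqrt n/B$. In this range, $r_n(\beta)\ge\beta^2B^2/n\ge1/n$.

\smallskip
\noindent\textbf{Upper bound.} Theorem~\ref{thm:multi} with $\theta=\min\{1,B/\sqrt{n\varepsilon}\}$ bounds the excess over $L_\beta(f)$ by $C\beta^2\delta_n\log^4n+Ce^{-\beta}$. Minimizing the empirical sigmoid loss over the ball gives excess at most $C\beta B/\sqrt n$, by the standard Rademacher bound \citep{bartlett2002}. Choosing the procedure with the smaller bound, we obtain
\begin{equation}
\label{eq:upper}
\E R(\hat q)-L_\beta(f)\le Cr_n(\beta)\log^4n+Ce^{-\beta}.
\end{equation}
If $\varepsilon\le B^2/n$, Theorem~\ref{thm:one} gives \eqref{eq:upper} with a single logarithm.

\smallskip
\noindent\textbf{Lower bound.} Let $d=\lfloor\beta^2B^2\rfloor$, so that $\beta^2B^2/2\le d\le n$, and let $e_1,\dots,e_d$ be orthonormal. Take $p,\gamma\in(0,1]$ and $s\in\{-1,+1\}^d$. Let $X=e_j$ with probability $p/d$ for each $j$, with $\E(Y\mid X=e_j)=\gamma s_j$. Otherwise, let $X=0$ and let $Y$ be a fair sign. The function $f_s=\beta^{-1}\sum_js_j\ip{e_j}{\cdot}$ has norm at most $B$, and
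\begin{equation}
\label{eq:cube}
\Rzo(f_s)\le L_\beta(f_s)=\frac12-\frac{p\gamma}{2}\tanh\frac12,
\qquad
M_{f_s}(t)=p\gamma\,\1\{t\ge1/\beta\}.
\end{equation}
Any classifier has $R(q)=1/2-(p\gamma/d)\sum_js_j\{q(e_j)-1/2\}$. Suppose that changing one sign moves the law of the sample by at most $0.3$ in total variation. For uniform $s$, we then have $\E[s_j\{\hat q(e_j)-1/2\}]\le0.15$. Since $\tanh(1/2)>0.46$, some $s$ satisfies
\[
\E R(\hat q)-L_\beta(f_s)\ge0.08\,p\gamma.
\]
It remains to choose $p$, $\gamma$ and the slacks.

If $n\beta^2\varepsilon<d$, take $\gamma=1$, $p=d/(4n)$ and the exact slacks of $f_s$. The total variation distance is at most the probability $1/4$ of sampling the affected point. Here $\varepsilon\le B^2/n$, so $d/n\le r_n(\beta)\le4d/n$.

If $n\beta^2\varepsilon\ge d$, take $\xi^*\equiv1$, $p=\min\{1,\beta^2\varepsilon\}$ and $\gamma=\frac14\sqrt{d/(np)}\le\frac14$. Then $\cE(f_s)=p/\beta^2\le\varepsilon$. The Kullback--Leibler divergence between neighbouring sample laws is
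\[
\frac{np}{d}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{8np\gamma^2}{3d}=\frac16,
\]
so their total variation distance is below $0.3$ by Pinsker's inequality. Here $\varepsilon\ge B^2/(2n)$, so $\beta B\sqrt{p/n}\le r_n(\beta)\le3\beta B\sqrt{p/n}$.

In both cases $r_n(\beta)/17\le p\gamma\le r_n(\beta)$. Together with \eqref{eq:upper}, this proves (a).

\smallskip
\noindent\textbf{The unsmoothed error.} Take $\beta=a_n^{-1/\kappa}$. Since $\delta_n\ge B^2/n$, we have $1\le\beta\le\sqrt n/B$, and direct substitution gives $r_n(\beta)=\beta^{-\kappa}=a_n$. By \eqref{eq:smoothing} and Assumption~\ref{ass:signed}, $L_\beta(f)\le\Rzo(f)+C'\beta^{-\kappa}$. As $e^{-\beta}\le C'\beta^{-\kappa}$, the upper bound in (b) follows from \eqref{eq:upper}. For the lower bound, \eqref{eq:cube} and $p\gamma\le\beta^{-\kappa}$ give $M_{f_s}(t)\le t^\kappa$. The pairs constructed above therefore belong to $\mathcal P_\kappa(B,\varepsilon)$, and the inequality $\Rzo(f_s)\le L_\beta(f_s)$ completes the proof.
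\end{proof}

\subsection{Comparison with kernel halfspaces}

The oracle SVM, EDSVM and distillation into the RKHS all return a classifier of the form $\sign(\hat f+\hat b)$, with $\hat f\in\HH$ and $\hat b\in\RR$. This restriction alone rules out the optimal rate, whatever the loss, norm, tuning or randomization.

\begin{proposition}[Kernel halfspaces are polynomially slower]
\label{prop:half}
Let $n$ be sufficiently large and $\beta\ge\log n$. For every randomized procedure that returns $\hat f\in\HH$ and $\hat b\in\RR$, there is a pair $(P,f)\in\mathcal P(6,0)$ with
\[
\E\Rzo(\hat f+\hat b)-L_\beta(f)\ge c\,n^{-2/3}.
\]
\end{proposition}

At $\beta=\log n$, the one-step classifier has excess at most $C\log^3n/n$ on the same class.

\begin{proof}
\textbf{Construction.} Let $d=16n$, and let $\eta=c_1n^{-2/3}$ for a small constant $c_1$. Draw $v$ uniformly from the unit sphere of $\RR^{d+1}$. Given $v$, let $X=(T,V)/2$ come from one of three groups.
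\begin{enumerate}[(1)]
\item With probability $2/3$, $Y$ is a fair sign, $T=Y/2$ and $V=0$.
\item With probability $1/6$, $T$ is uniform on $[-1,1]$, $\E(Y\mid T)=-T$ and $V=0$.
\item With probability $1/6$, $T$ is uniform on $[-1,1]$, $\E(Y\mid T)=T$ and $V=V'+\eta Yv$. Here $V'$ is independent of $(T,Y)$ and uniform on the unit sphere of $v^\perp$.
\end{enumerate}
Let $f(X)=2T+2\ip{v}{V}$, which has norm $4\sqrt2<6$, and supply its exact slacks. In group (3), $YT$ has density $(1+t)/2$ on $[-1,1]$, and in group (2) it has the reflected density. If $T'$ has the first density and $U$ is an independent logistic variable, then
\begin{equation}
\label{eq:teacher}
L_\beta(f)=\frac23\ell(\beta)+\frac16-\frac16\PP\Bigl(T'<\frac{U}{2\beta}\le T'+\eta\Bigr)\le\frac16-c\eta+\frac1n.
\end{equation}
The last step follows by restricting to the event $0\le U\le1$.

\smallskip
\noindent\textbf{The risk of a fixed halfspace.} A score that is not strictly correct at both points of group (1) has risk at least $1/6$. Any other score is a positive multiple of $T-t_0+\ip{b}{V}$, with $|t_0|<1/2$ and $b\in\RR^{d+1}$. Let $\zeta=\ip{b}{v}/\|b\|$, with $\zeta=0$ if $b=0$, and suppose that $\zeta^2\le1/2$. Put
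\[
N=\ip{b}{V'},\qquad s=\|b\|\sqrt{(1-\zeta^2)/d},\qquad\bar s=\min\{s,1\}.
\]
The variable $N$ is symmetric. If $s>0$, its density is at most $1/(2s)$, by the formula for the density of a coordinate on the sphere. Hence $\PP(|N|\ge s/2)\ge1/2$.

The error in group (2) is $\frac12+\frac14(1-t_0^2)$. In group (3), the score is $T-t_0+N+\eta\ip{b}{v}Y$. Without its last term, it has error $\frac12-\frac14\E\{1-(t_0-N)^2\}_+$. For every real $x$,
\[
1-t_0^2-\tfrac12\{1-(t_0-x)^2\}_+-\tfrac12\{1-(t_0+x)^2\}_+\ge\min\{x^2,1/4\}.
\]
Indeed, the left side equals $x^2$ if both positive parts are nonzero, and it is at least $1/4$ otherwise. The two errors therefore sum to at least $1+\bar s^2/32$. Given $Y$, the density of $T+N$ is at most $\min\{1,1/s\}$. Restoring the omitted term thus changes the error in group (3) by at most $\eta|\ip{b}{v}|\min\{1,1/s\}\le\sqrt{2d}\,\eta|\zeta|\bar s$. The risk is at least
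\begin{equation}
\label{eq:student}
\frac16\Bigl(1+\frac{\bar s^2}{32}-\sqrt{2d}\,\eta|\zeta|\bar s\Bigr)\ge\frac16-Cn\eta^2\zeta^2.
\end{equation}

\smallskip
\noindent\textbf{The information in the sample.} The singular values of a standard Gaussian $16n\times n$ matrix lie in $[2\sqrt n,6\sqrt n]$ with probability at least $1-2e^{-n/2}$ \citep{davidson2001}. Normalizing its columns shows that, with this probability, the sampled vectors of group (3) satisfy $\|\sum_ia_iV_i\|\ge\|\sum_ia_iV_i'\|\ge\|a\|/3$ for all $a$. Let $\Pi$ be the projection onto the span of the $V_i$. Since $|\ip{v}{\sum_ia_iV_i}|\le\eta\sqrt n\|a\|$, we then have $\|\Pi v\|\le3\eta\sqrt n$.

The model is invariant under simultaneous rotation of $v$ and the $V_i$. Given the data and $\Pi v$, the vector $v-\Pi v$ is therefore rotation invariant in a space of dimension at least $n$. It follows that the learner's direction satisfies $|\zeta|\le\|\Pi v\|+|\zeta'|$, for a variable $\zeta'$ with $\E\zeta'^2\le1/n$. For large $n$, the condition $\zeta^2\le1/2$ thus fails with probability at most $C/n$. Combining \eqref{eq:teacher} and \eqref{eq:student}, the excess averaged over $v$ is at least
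\[
c\eta-Cn^2\eta^4-C\eta^2-C/n.
\]
For small $c_1$ and large $n$, this is at least a positive multiple of $n^{-2/3}$.
\end{proof}

\subsection{Comparison with the hinge risk}

Classification bounds for SVMs, including those for the hinge version of EDSVM, are usually deduced from the hinge risk $R_\phi(f)=P(1-yf(x))_+$. This route cannot give a distribution-free fast rate, even with a perfect benchmark and an unrestricted output.

\begin{proposition}[Exact slacks do not improve the hinge exponent]
\label{prop:hinge}
Let $n$ be sufficiently large, and consider any randomized procedure that returns a measurable function $\hat f:\mathcal X\to\RR$. There is a distribution under which $\xi^*$ is the exact slack of a minimizer $f$ of $R_\phi$ over the ball of radius $2$, and
\[
\E R_\phi(\hat f)-R_\phi(f)\ge\frac{c}{\sqrt{n\log n}}.
\]
\end{proposition}

\begin{proof}
Let $d=\lceil8n\log n\rceil$, and draw $v$ uniformly from the unit sphere of $\RR^d$. Let $X=(1,V)/\sqrt2$, with $V$ uniform on the same sphere. Put $Y=-1$ if $\ip{v}{V}>d^{-1/2}$ and $Y=+1$ otherwise, and let $p=P(Y=-1)$. The score $1-\frac12(\ip{v}{V}-d^{-1/2})$ has norm at most $2$. Since $\sqrt d\ip{v}{V}$ is asymptotically standard normal, this score has hinge risk
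\[
2p-\tfrac12\E\bigl(\ip{v}{V}-d^{-1/2}\bigr)_+\le2p-c/\sqrt d.
\]
By convexity, averaging over the rotations that fix $v$ gives a minimizer over the ball of the form $f=b_0+b_1\ip{v}{V}$, where $b_0$ and $b_1$ do not depend on $v$. Supply its slacks.

Let $\Pi$ be the projection onto the span of $V_1,\dots,V_n$. The sample is a function of these vectors and $\Pi v$. Condition on them and on a new input $V$, and let $p'$ be the conditional probability that the new label is $-1$. The variable $\ip{v-\Pi v}{V}$ is conditionally symmetric, so $p'\le1/2$ on the event $\Omega=\{\ip{\Pi v}{V}\le d^{-1/2}\}$. Every prediction has conditional hinge risk at least $2\min\{p',1-p'\}$. Hence $\E R_\phi(\hat f)\ge2p-2\PP(\Omega^c)$.

We use the standard bounds $\PP(\|\Pi v\|^2>4n/d)\le e^{-n/2}$ \citep{dasgupta2003} and $\PP(\ip{e}{V}>t)\le e^{-dt^2/2}$ for a fixed unit vector $e$ and $t>0$. They give
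\[
\PP(\Omega^c)\le e^{-n/2}+e^{-d/(8n)}\le2/n.
\]
The excess averaged over $v$ is therefore at least $c/\sqrt d-4/n$, which proves the claim.
\end{proof}

Table~\ref{tab:summary} collects the rates. The upper bounds of order $n^{-1/2}$ come from empirical risk minimization over the ball, followed in the second row by a random logistic intercept.

\begin{table}[ht]
\centering
\caption{Worst-case expected excess risk over bounded kernels, up to logarithmic factors, for fixed $B\ge6$. The first two rows use $\beta=\log n$.}
\label{tab:summary}
\begin{tabular}{llcc}
\toprule
Target & Output & Labels alone & With exact slacks\\
\midrule
Smoothed error & unrestricted & $n^{-1/2}$ & $n^{-1}$\\
Smoothed error & kernel halfspace & $n^{-1/2}$ & at least $n^{-2/3}$\\
Hinge risk & unrestricted & $n^{-1/2}$ & $n^{-1/2}$\\
$0$--$1$ error, Assumption~\ref{ass:signed} & unrestricted & $n^{-\kappa/(2\kappa+2)}$ & $n^{-\kappa/(\kappa+2)}$\\
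\bottomrule
\end{tabular}
\end{table}

\section{Discussion and future work}
\label{sec:discussion}

Slacks from an independent benchmark can change the rate of kernel classification in infinite dimensions. Up to logarithms, their worst-case value for the smoothed error at slope $\log n$ is described by $B\sqrt{\varepsilon/n}+B^2/n$, with no condition on the noise. To reach this rate, one must leave the class of kernel halfspaces and analyze the misclassification probability directly.

Several questions remain. Our bounds hold in expectation, and we do not know which logarithmic factors are necessary. The one-step classifier adapts to the unknown mismatch and norm, but the optimal tuning of the multistep classifier uses bounds on both. We have not determined the exact rate for kernel halfspaces. Finally, we do not cover benchmarks fitted on the training sample, as in the experiments of \citet{jozani2026}. A procedure built on such benchmarks uses labels alone, so the corresponding lower bounds in Theorem~\ref{thm:minimax} apply to it. Whether it can improve on the SVM for natural smaller classes of distributions is a separate question.

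\end{document}
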